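# Opportunistic Spectrum Access with User Turnover: A Cube-Root Limit on Reward-Based Learning and the Near-Optimality of Stochastic Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how close to Nash equilibrium secondary users can keep a channel selection game when they come and go and each observes only its own rewards. There are $N$ users, a fixed number of unit-rate channels with idle probabilities bounded away from 0 and 1, and no contention overhead. On average one random user is replaced every $W$ slots, where $W$ is large but at most $N$. The loss is the mean squared distance of the channel loads from their equilibrium values, averaged over between $N^3$ and $\exp(N^{1/4})$ slots. We prove that every learning rule has loss $\Omega(N/(W\log^2W)^{1/3})$. This holds even if the users know all parameters, share a clock and random bits, have unlimited memory, and signal by congesting channels. Stochastic learning automata (SLA) with step size $W^{-1/3}$ have loss $O(N/W^{1/3})$ if their initial selection probabilities are proportional to the idle probabilities, as with a uniform start on identical channels. When the channel statistics are unknown, the optimal worst-case loss has order $N^2/W$. SLA attain it from the uniform start with a step size of order $W^{-1/2}$.**

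***Index Terms*—Opportunistic spectrum access, distributed channel selection, dynamic population, stochastic learning automata, lower bounds, fairness.**

## I. INTRODUCTION

In opportunistic spectrum access (OSA), secondary users share the channels that primary users leave idle. Xu, Wang, Wu, Anpalagan and Yao [1] studied the crowded case, in which users outnumber channels and learn only from their own rewards. They showed that channel selection is a potential game, bounded the unfairness of its Nash equilibria (NE), and proposed stochastic learning automata (SLA) to reach them.

Two questions remain. First, the step size trades accuracy against speed, and [1, Remark 3] leaves its choice to experiment. Second, it is not known how much better another algorithm could do with the same information.

Both questions become precise when sessions end. A permanent population can pay for coordination once and spread the cost over unlimited time. Under turnover, each departure disturbs the loads and removes what one user had learned, so learning has a cost in every slot. In this article we determine the order of that cost, up to a logarithmic factor in one case. We treat a fixed number of unit-rate channels, $N$ users, and one replacement per $W$ slots on average, in the parameter range (2) below. The contributions are the following.

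- **A cube-root limit.** No reward-based rule brings the mean squared load error below order $N/(W\log^2W)^{1/3}$, even with known channel statistics. The proof covers every form of signalling through channel choices.
- **Near-optimality of SLA.** With known statistics or identical channels, SLA with step size $W^{-1/3}$ are within a factor $O((\log W)^{2/3})$ of this limit.
- **Optimality with unknown statistics.** The optimal worst-case error has order $N^2/W$. SLA with a step size of order $W^{-1/2}$ attain it up to a constant factor.

Section II surveys earlier results and Section III sets up the problem. Section IV gives the lower bounds and Section V the guarantees for SLA. Section VI discusses consequences and Section VII concludes. The longer proofs are in the appendices.

## II. RELATED WORK

The analysis of SLA in [1] follows the differential equation method of Sastry, Phansalkar and Thathachar [2]. Bournez and Cohen [3] observed that this method does not exclude non-Nash stationary points. They and Chasparis [4] studied perturbed automata. These works concern a fixed population, and we use none of their convergence statements. Lai et al. [5] studied users who randomize in proportion to the idle probabilities, which is our baseline.

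Our turnover model is that of Lykouris, Syrgkanis and Tardos [6], who proved welfare guarantees for adaptive learners. Gummadi et al. [7] studied bandit games with regenerating agents in the mean-field limit. The cube-root limit concerns fluctuations that vanish in that limit. Bande and Veeravalli [8] allow a sublinear number of arrivals, whereas ours continue at a constant rate. M. Xu [9] gives regret lower bounds for open bandit systems whose newcomers face unknown reward distributions. Our main lower bound holds when all distributions are known.

The closest lower bounds we know are those of Dornhaus et al. [10] for task allocation with noisy load feedback. They assume either bounded memory or adversarial noise. Removing such assumptions is delicate because users can communicate through their actions. Boursier and Perchet [11] showed that this lets decentralized bandit players match centralized ones. Here we prove that a polynomial gap survives.

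Several ingredients are borrowed. Theorem 2 is a two-point testing argument, and its interpretation resembles the paradox of Grossman and Stiglitz [12]. The entropy estimate in Appendix B is a martingale relative of the level-one inequality for Boolean functions [13]. Relative entropy is a standard Lyapunov function for replicator dynamics [14], and Lemma 3 is a version of Hajek's drift argument [15].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System model

Fix $M\ge2$ and $\theta_0\in(0,1/2)$. Channel $m\in\{1,\dots,M\}$ is idle with probability $\theta_m\in[\theta_0,1-\theta_0]$, independently across channels and slots. In slot $j$, user $n$ selects a channel $a_n(j)$, and $s_m(j)$ users select channel $m$.

On every idle channel that has contenders, one of them is chosen uniformly at random and receives reward $r_n(j)=1$. All other users receive 0. This is the model of [1] with unit rates and negligible contention overhead. The utility of user $n$ is $u_n=\theta_{a_n}/s_{a_n}$.

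At the start of each slot, every user is independently replaced by a newcomer with probability
$$\rho=\frac1{NW}.$$
A session lasts $NW$ slots on average. Near equilibrium it contains on the order of $W$ successful transmissions.

A *learning rule* specifies a user's channel as an arbitrary measurable function of:

1. the slot number and the user's arrival slot;
2. its own past selections and rewards;
3. its private coin tosses and a random seed common to all users.

The initial users may have distinct identities. A rule may depend on $N$ and $W$ and, unless stated otherwise, on $\theta$. A newcomer is not told whom it replaces. As in the learning problem of [1], the reward is the only feedback, so a busy channel and a lost contention are recorded alike.

### B. Problem formulation

Let $\Theta=\sum_m\theta_m$, $x^*=\theta/\Theta$ and $s^*=Nx^*$. The loss over $L$ slots is
$$D(j)=\|s(j)-s^*\|_2^2,\qquad \bar D=\frac1L\sum_{j=1}^L\mathbf E D(j).\tag{1}$$
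All four theorems assume
$$W_0\le W\le N,\qquad N^3\le L\le\exp(N^{1/4}).\tag{2}$$
The sufficiently large constant $W_0$, and the positive constants $c,C$, depend only on $M$ and $\theta_0$. The values of $c,C$ may change from line to line.

The loss measures the quantities studied in [1]. Let $U=\sum_nu_n$ be the system throughput and $J=U^2/(N\sum_nu_n^2)$ Jain's fairness index.

**Proposition 1.** *Every pure NE satisfies $|s_m-s_m^*|\le M$ for all $m$. Every selection profile satisfies*
$$c\,D/N^2\le(1-J)+(1-U/\Theta)\le C\,D/N^2.\tag{3}$$

*Proof:* At a NE, $s_k+1\ge s_m\theta_k/\theta_m$ for all $m,k$. Summing over $k$ gives $s_m\le s_m^*+M$. Choosing $m$ with $s_m\ge s_m^*$ gives $s_k\ge s_k^*-1$.

If no channel is empty, then $U=\Theta$ and
$$\frac1J-1=\sum_m\frac{(s_m-s_m^*)^2}{Ns_m}.$$
Since $D\le2N^2$, this yields $1-J\ge D/(3N^2)$. An empty channel gives $1-U/\Theta\ge\theta_0/M$. This proves the lower bound. The identity gives the upper bound when all $s_m\ge s_m^*/2$, and otherwise $D/N^2\ge c$. ∎

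## IV. FUNDAMENTAL LIMITS OF DISTRIBUTED CHANNEL SELECTION

### A. Known channel statistics

A genie that maintains a pure NE has bounded loss. Independent selection according to $x^*$ has loss $N(1-\|x^*\|_2^2)$. The main theorem limits how much of this gap learning can close.

**Theorem 1.** *Under (2), for every $\theta$ and every learning rule,*
$$\bar D\ge\frac{c\,N}{(W\log^2W)^{1/3}}.$$

*Proof:* See Appendices A and B. ∎

*Remark 1:* The following heuristic explains the exponent. In $T$ slots, turnover adds variance $T/W$ to a load. A load error of size $\sqrt v$ appears in one user's rewards as a shift of about $\sqrt{vT/N^3}$ standard deviations. A channel choice is indivisible, so $k$ users acting on this evidence correct the load by about $k\sqrt{vT/N^3}$ and add variance of order $k$. Correction therefore needs $k\approx\sqrt{N^3/T}$. The minimum of $T/W+\sqrt{N^3/T}$ has order $N/W^{1/3}$. The proof must also exclude rules that amplify weak evidence by signalling, or in which some users cancel the mistakes of others.

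### B. Unknown channel statistics

At the loads $s^*$, all channels give the same reward probability, so rewards do not reveal which channel should hold more users. This leads to a larger loss when $\theta$ is unknown.

**Theorem 2.** *Let $\theta'=(1-\theta_0,\theta_0,\dots,\theta_0)$, and obtain $\theta''$ by exchanging its first two entries. Under (2), every learning rule that does not depend on $\theta$ satisfies*
$$\max\{\bar D(\theta'),\bar D(\theta'')\}\ge c\,N^2/W.$$

*Proof:* See Appendices A and C. ∎

## V. STOCHASTIC LEARNING SOLUTION UNDER USER TURNOVER

### A. Algorithm description

Each user runs the update of [1, Algorithm 2] throughout its session. We omit the global stopping test, since newcomers keep arriving.

---

**Algorithm 1: SLA with initial vector $\pi$ and step size $b$**

1. On arrival, set $p_n=\pi$.
2. In each slot, draw $a_n$ from $p_n$ and observe $r_n$.
3. Set $p_n\leftarrow p_n+b\,r_n(\mathbf e_{a_n}-p_n)$, where $\mathbf e_m$ is the $m$th unit vector.

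---

The algorithm uses no clock, no shared randomness and no knowledge of $N$.

### B. Performance guarantees

**Theorem 3.** *Under (2), for every $\theta$, Algorithm 1 with $\pi=x^*$ and $b=W^{-1/3}$ satisfies*
$$\bar D\le C\,N/W^{1/3}.$$

*Proof:* See Appendices D and E. ∎

For identical channels, $x^*$ is uniform, so their common idle probability need not be known.

**Theorem 4.** *There is $\omega>0$, depending only on $M$ and $\theta_0$, such that under (2), for every $\theta$, Algorithm 1 with uniform $\pi$ and $b=\omega W^{-1/2}$ satisfies*
$$\bar D\le C\,N^2/W.$$

*Proof:* See Appendices D and F. ∎

## VI. DISCUSSION

The table summarizes the results under (2), up to constant factors.

| Setting | Lower bound for all rules | Loss of SLA | Step size |
|---|---|---|---|
| Known statistics or identical channels | $N/(W\log^2W)^{1/3}$ | at most $N/W^{1/3}$ | $W^{-1/3}$ |
| Unknown statistics, worst case | $N^2/W$ | $N^2/W$ | $W^{-1/2}$ |

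By Proposition 1, dividing these losses by $N^2$ gives the combined fairness and throughput deficit. With unknown statistics, its optimal worst-case order is $1/W$, however large the population. With known statistics, the root mean square distance of the loads from every pure NE is still at least $c(N/\log N)^{1/3}$.

The tendency of SLA to freeze on one channel is useful here. If a constant fraction of users keep randomizing independently, with probabilities bounded away from 0 and 1, the loss is $\Omega(N)$. In Theorem 3 most users have effectively settled, and the others regulate the loads.

The lower bounds do not use the upper limit on $L$. Theorems 3 and 4 extend to all $L\ge N^3$ if every automaton is reset to $\pi$ at common intervals of $N^3$ slots.

## VII. CONCLUSION

For the turnover model in the range (2), we determined how closely reward-based learning can follow equilibrium. SLA are optimal up to a constant factor in the worst case over unknown statistics. With known statistics they are optimal up to a factor $O((\log W)^{2/3})$, a gap that we have not closed. Other open cases are $W>N$, a growing number of channels, and feedback that includes sensing outcomes or contention times.

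## APPENDIX A: PREDICTING THE LOADS

**Windows.** Let $T\le L/2$. There are at least $L/2$ blocks of $T$ consecutive slots. By averaging, one of them, with its slots renumbered $1,\dots,T$, satisfies
$$\mathbf ED(T)+\frac1T\sum_{u=1}^T\mathbf ED(u)\le4\bar D.\tag{A.1}$$
Let $\mathcal F_0$ contain the common seed and everything that happened before this window.

**Steps.** Regard the system as $N$ positions, each held by successive users. Split a slot into $N$ *private steps* followed by one *contention step*. The $n$th private step reveals the possible replacement, the coin tosses and the selection at position $n$. The contention step reveals all rewards. We write $\mathbf E_*$ and $\mathrm{Var}_*$ for moments conditional on the entire past before a step.

A slot is *thin* if $s_m<s_m^*/2$ for some $m$. A step is *regular* unless it is the contention step of a thin slot.

**Forecasts.** A *forecast* is an $\mathcal F_0$-measurable array $\bar s_m(u)\in[s_m^*/2,N]$. Its error is
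$$\delta(u)=\begin{cases}1,&u\text{ thin},\\ \max_m|s_m(u)-\bar s_m(u)|/N,&\text{otherwise}.\end{cases}$$
For the constant forecast $\bar s=s^*$, denote the error by $e(u)$ and put $\mathcal B=\sum_{u\le T}e(u)^2$. Then $e(u)^2\le CD(u)/N^2$.

A forecast defines a *reference law* for each position. Private steps are as in the real system, but a user on channel $m$ in slot $u$ is rewarded independently with probability $\theta_m/\bar s_m(u)$.

Fix a target channel $m$ and a target slot $t\le T$. Let $y_n$ be the reference probability that position $n$ selects $m$ in slot $t$, given $\mathcal F_0$ and that position's history so far. We follow these numbers along the *real* trajectory and set
$$Y=\sum_ny_n,\qquad V=\sum_ny_n(1-y_n).$$
Their initial values are $Y_0,V_0$. The process ends after the private steps of slot $t$, when $Y=s_m(t)$ and $V=0$.

For $t=T$, conditioning on whether a position undergoes replacement during the window shows that initially
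$$y_n=\sigma y_n'+(1-\sigma)\beta,\qquad\sigma=(1-\rho)^T,\tag{A.2}$$
with $y_n',\beta\in[0,1]$. The number $\beta$ is the same for all $n$, because a newcomer does not know its position.

**One-step estimates.** A private step changes one $y_n$, with conditional mean zero. In a contention step,
$$\Delta y_n=h_n(r_n-\bar q_n),\qquad \bar q_n=\frac{\theta_{a_n}}{\bar s_{a_n}},\qquad q_n:=\mathbf E_*r_n=\frac{\theta_{a_n}}{s_{a_n}}.$$
Here $h_n\in[-1,1]$ is the difference between the values of $y_n$ after a reward and after no reward. It is determined before the step. Define
$$S=\sum_n|\Delta y_n|,\qquad Q=\mathbf E_*\sum_n(\Delta y_n)^2,\qquad R=\sum_n|h_n||q_n-\bar q_n|,$$
with $R=0$ in private steps. There are at most $M$ winners, and $\bar q_n\le2\Theta/N\le1/2$. Hence in every step
$$S,Q,R\le3M,\quad|\Delta Y|,|\Delta V|\le S,\quad|\mathbf E_*\Delta Y|\le R,\quad|\mathbf E_*\Delta V+Q|\le R.\tag{A.3}$$

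In a regular step we also have
$$\mathbf E_*S^2\le CQ,\qquad\mathrm{Var}_*\Delta Y\ge cQ.\tag{A.4}$$
This is immediate for private steps. In a regular contention step, $q_n,\bar q_n\in[\theta_0/N,2\Theta/N]$, so $Q$ is comparable to $N^{-1}\sum h_n^2$. The first bound follows from $(\sum|h_n|r_n)^2\le M\sum h_n^2r_n$ and Cauchy–Schwarz. For the second, the channels are conditionally independent, and channel $k$ contributes the variance
$$\frac{\theta_k}{s_k}\sum_{a_n=k}h_n^2-\Big(\frac{\theta_k}{s_k}\sum_{a_n=k}h_n\Big)^2\ge(1-\theta_k)\frac{\theta_k}{s_k}\sum_{a_n=k}h_n^2.$$

Finally, let $\bar h=N^{-1}\sum|h_n|$. In a regular contention step, $|q_n-\bar q_n|\le C\delta(u)/N$, so
$$R\le C\delta(u)\bar h,\qquad\bar h^2\le CQ.\tag{A.5}$$

**Lemma 1.** *There is a constant $A$ such that, for every forecast, every target and every $|\lambda|\le1/A$,*
$$\mathbf E\Big[\exp\Big(\lambda(s_m(t)-Y_0)-\sum_{u\le T}\delta(u)^2\Big)\,\Big|\,\mathcal F_0\Big]\le e^{A\lambda^2N}.$$

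*Proof:* Take $A\ge6M$ and put $\xi=\lambda\Delta Y+A\lambda^2\Delta V$. Then $|\xi|\le2|\lambda|S\le1$. In a regular step, (A.3) and (A.4) give
$$\mathbf E_*e^\xi\le1+\mathbf E_*\xi+\mathbf E_*\xi^2\le1+2|\lambda|R-(A-C)\lambda^2Q.$$
In a regular contention step, (A.5) gives $2|\lambda|R\le\delta(u)^2+C\lambda^2Q$. These constants $C$ do not depend on $A$.

For large $A$, therefore, $\mathbf E_*e^\xi\le1$ in private steps and $\mathbf E_*e^\xi\le e^{\delta(u)^2}$ in regular contention steps. The latter also holds in thin slots, where $\xi\le1=\delta(u)^2$. Thus $\exp(\lambda Y+A\lambda^2V-\sum\delta(u)^2)$, with the sum over completed slots, is a supermartingale. The claim follows from $V_0\le N$. ∎

## APPENDIX B: PROOF OF THEOREM 1

Suppose the theorem fails. Write $\ell=\log W$. There is then a sequence of systems and rules with $N\ge W\to\infty$ and
$$\bar D\le\varepsilon^2N(W\ell^2)^{-1/3},\qquad\varepsilon\to0.$$
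By enlarging $\varepsilon$, assume $\varepsilon\ge1/\ell$. All limits refer to this sequence, and "with high probability" means with probability tending to one. Set
$$v=\varepsilon N(W\ell^2)^{-1/3},\quad\kappa=\frac vN,\quad T=\Big\lceil\frac{2MvW}{\theta_0}\Big\rceil,\quad B=\frac{Tv}{N^2}.$$
Then $v\to\infty$, $\kappa\to0$, $\log(1/\kappa)\le C\ell$ and $B/N\to0$. Eventually $T\le L/2$ and $B\ge W^{1/4}$. Moreover,
$$\ell^2\kappa B\le C\varepsilon^3\to0,\qquad\frac{B^2}{v}\le\frac{C\varepsilon^3W}{\ell^2N}\to0.\tag{B.1}$$
The window from (A.1) satisfies $\mathbf ED(T)=o(v)$ and $\mathbf E\mathcal B=o(B)$. We will find a martingale contribution to $s_1(T)$, of size $\sqrt v$, that feedback cannot cancel.

**Step 1: A forecast that is accurate in individual slots.** Let $\hat s_m(u)$ be the value of $Y_0$ for target $(m,u)$ under the constant forecast. Define
$$z=(A+2)\sqrt{NB},\qquad I_m(u)=[\hat s_m(u)-z,\hat s_m(u)+z],$$
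$$d(u)=\frac1N\sum_m\mathrm{dist}(s_m(u),I_m(u)).$$
Apply Lemma 1 with $\pm\lambda$, where $\lambda=\sqrt{B/N}$. Since $\max(x,0)\le e^{\lambda x}/\lambda$,
$$\mathbf E[d(u);\,\mathcal B\le B]\le\frac{2M}{N\lambda}e^{B+AB-\lambda z}\le\frac{2Me^{-B}}{\sqrt N}.$$
The sum over $u$ is at most $CWe^{-B}\sqrt v$. By Markov's inequality, with high probability
$$\mathcal B\le B\quad\text{and}\quad\sum_{u\le T}d(u)\le\sqrt v/W.\tag{B.2}$$

Define a new forecast $\bar s_m(u)$ by projecting $s_m^*$ onto $I_m(u)$, and then projecting the result onto $[s_m^*/2,N]$. Projections do not increase distances, so in every slot that is not thin,
$$\delta(u)\le\min\{e(u),2z/N\}+d(u).\tag{B.3}$$
From now on we use this forecast, with target channel 1 and target slot $T$.

**Step 2: Turnover makes $V_0$ large.** By (B.3) and $\delta\le1$, we have $\sum\delta(u)^2\le2\mathcal B+2\sum d(u)$, which is $o(N)$ in probability. Lemma 1, with arbitrarily small fixed $\lambda$, gives $s_1(T)-Y_0=o(N)$ in probability. Hence $Y_0=s_1^*+o(N)$ in probability.

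In (A.2), $1-\sigma=(1+o(1))2M\kappa/\theta_0$. The sum $Y'=\sum y_n'$ differs from $Y_0$ by at most $(1-\sigma)N=o(N)$. Keeping only the cross terms of $y_n(1-y_n)$ gives
$$V_0\ge\sigma(1-\sigma)\big[(1-\beta)Y'+\beta(N-Y')\big]\ge\sigma(1-\sigma)\min\{Y',N-Y'\}.$$
Both $x_1^*$ and $1-x_1^*$ are at least $\theta_0/M$. Thus $V_0>v$ with high probability.

**Step 3: Stopping.** Let $\tau$ be the first time at which $V\le v$. It exists because $V$ ends at zero. By Step 2 and (A.3), $V_\tau\ge v-3M$ with high probability.

Continue from $\tau$ until the first time $\zeta$ at which the process ends, or $V>2v$, or the next step would violate one of
$$\sum e(u)^2\le B,\qquad\sum d(u)\le\sqrt v/W,\qquad\sum R\le\sqrt v.\tag{B.4}$$
These sums run over contention steps taken since $\tau$. Each summand is determined before its step, so $\zeta$ is a stopping time. Let $\mathcal R$ and $\mathcal Q$ be the sums of $R$ and $Q$ over the steps between $\tau$ and $\zeta$. At most $B$ of those steps are not regular.

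**Step 4: Feedback contributes $o(\sqrt v)$.** Define $\varphi$ on $[0,1]$ by
$$\varphi(0)=\varphi(1)=0,\qquad\varphi''(y)=-\frac1{y(1-y)+\kappa}.$$
Then $|\varphi'|\le C\ell$ and $0\le\varphi(y)\le C\ell\,y(1-y)$. With $w_n=y_n(1-y_n)+\kappa$, Taylor's formula gives
$$\Delta\varphi(y_n)\le\varphi'(y_n)\Delta y_n-\frac{(\Delta y_n)^2}{2(w_n+|\Delta y_n|)}.$$
In regular contention steps put
$$\Gamma=\frac1N\sum_n\frac{h_n^2}{w_n+|h_n|},$$
and put $\Gamma=0$ in other steps. In a regular contention step, user $n$ wins with probability at least $\theta_0/N$, and then $|h_n|/2\le|\Delta y_n|\le|h_n|$. So in every step
$$\mathbf E_*\Delta\sum_n\varphi(y_n)\le C\ell R-c\Gamma.$$
Let $\mathcal G$ be the sum of $\Gamma$ between $\tau$ and $\zeta$. Since $V_\tau\le v$ and $\mathcal R\le\sqrt v$, summation yields
$$\mathbf E\mathcal G\le C\ell v.\tag{B.5}$$

Before $\zeta$ we have $\sum w_n\le3v$. Cauchy–Schwarz gives $\bar h^2\le\Gamma(3\kappa+\bar h)$, and hence $\bar h\le\Gamma+\sqrt{3\kappa\Gamma}$. Together with (A.5), (B.3) and $\bar h\le1$, this shows that in a regular contention step
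$$R\le C\Big(\frac zN\Gamma+e(u)\sqrt{\kappa\Gamma}+d(u)\Big).$$
Sum this bound using Cauchy–Schwarz and (B.4), and add at most $3MB$ for the thin slots:
$$\mathcal R\le C\Big(\sqrt{B/N}\,\mathcal G+\sqrt{\kappa B\mathcal G}+\sqrt v/W+B\Big).$$
By (B.5) and (B.1),
$$\mathbf E\mathcal R\le C\sqrt v\Big(\ell\sqrt{\kappa B}+\frac1W+\frac B{\sqrt v}\Big)=o(\sqrt v).\tag{B.6}$$

**Step 5: Noise contributes order $\sqrt v$.** Let $Z$ and $Z_V$ be the sums, between $\tau$ and $\zeta$, of the conditionally centered increments of $Y$ and $V$. By (A.3),
$$|\mathcal Q+V_\zeta-V_\tau-Z_V|\le\mathcal R\le\sqrt v.\tag{B.7}$$
Taking expectations gives $\mathbf E\mathcal Q\le2v$. Then (A.3) and (A.4) give $\mathbf EZ_V^2\le C(\mathbf E\mathcal Q+B)\le Cv$. Using (B.7) again,
$$\mathbf E\mathcal Q^2\le Cv^2,\qquad\Pr(V_\zeta>2v)\le\Pr(Z_V>v-\sqrt v)\le C/v.$$

The first two conditions in (B.4) cause a stop with vanishing probability, by (B.2). The third can cause a stop only if $\mathcal R>\sqrt v-3M$, which has vanishing probability by (B.6). So with high probability $\zeta$ is the end of the process.

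Since always $V_\zeta\le2v+3M$, it follows that $\mathbf EV_\zeta=o(v)$. Also $\mathbf EV_\tau=(1-o(1))v$, so (B.7) gives $\mathbf E\mathcal Q=(1+o(1))v$.

Let $\langle Z\rangle$ be the sum of the conditional variances of the increments of $Z$. By (A.3) and (A.4),
$$c(\mathcal Q-3MB)\le\langle Z\rangle\le C(\mathcal Q+B).$$
Burkholder's inequality [16, Theorem 2.11] states that a martingale starting at zero satisfies $\mathbf EZ^4\le C(\mathbf E\langle Z\rangle^2+\mathbf E\max|\Delta Z|^4)$. Our increments are at most $6M$ in absolute value. Therefore
$$\mathbf EZ^2\ge cv,\qquad\mathbf EZ^4\le Cv^2.\tag{B.8}$$

**Step 6: Contradiction.** We have $|Y_\zeta-Y_\tau-Z|\le\mathcal R$, and $Y_\zeta=s_1(T)$ with high probability. By (B.6) and $\mathbf ED(T)=o(v)$,
$$\frac{Z-(s_1^*-Y_\tau)}{\sqrt v}\to0\quad\text{in probability}.$$
Let $Z'$ be a conditionally independent copy of $Z$, given the past at time $\tau$. Since $Y_\tau$ is determined by that past, $(Z-Z')/\sqrt v\to0$ in probability. Its fourth moment is bounded by (B.8), so $\mathbf E(Z-Z')^2=o(v)$. But $Z$ has conditional mean zero, so $\mathbf E(Z-Z')^2=2\mathbf EZ^2\ge2cv$. This is a contradiction. ∎

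## APPENDIX C: PROOF OF THEOREM 2

The two systems have the same $\Theta$. Their values of $s_1^*$ differ by $\eta N$, where $\eta=(1-2\theta_0)/\Theta$. Take $T=\lceil NW\log(4/\eta)\rceil$, so that $\sigma\le\eta/4$. Put $D_+=\bar D(\theta')+\bar D(\theta'')$, and choose a window satisfying (A.1) for the sum of the two losses.

Use the constant forecast and target $(1,T)$. In both systems, the reference reward probability is $\Theta/N$ on every channel. So $\beta$ in (A.2) is the same function of the common seed in both, and the two values of $\mathbf EY_0$ differ by at most $\sigma N\le\eta N/4$.

With $\lambda=\eta/(8A)$, Lemma 1 and Jensen's inequality give, in each system,
$$|s_1^*-\mathbf EY_0|\le\sqrt{\mathbf ED(T)}+\frac{\mathbf E\mathcal B}\lambda+\frac{\eta N}8.$$
The triangle inequality now yields
$$\frac{\eta N}2\le C\Big(\sqrt{D_+}+\frac{TD_+}{N^2}\Big).$$
Since $T\le CNW$, we obtain $D_+\ge cN^2/W$. ∎

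## APPENDIX D: TWO LEMMAS ON THE AUTOMATA

Observe the vectors $p_n$ just before channel selection. One transition consists of the update followed by the replacements, and $\mathbf E_*$ now conditions on the past before a transition. The number $K$ of replacements is binomial with mean $1/W$. Define
$$x=\frac1N\sum_np_n,\qquad g_m=\frac{x_m^*}{x_m}-1,\qquad f=\sum_mx_m^*\log\frac{x_m^*}{x_m},$$
$$H_{mk}=\frac1N\sum_np_{nm}p_{nk}\quad(m\ne k).$$
Let $H_-$ and $H_+$ be the smallest and largest $H_{mk}$. Selections are conditionally independent, so
$$\mathbf E_*D=N^2\|x-x^*\|^2+N\sum_{m\ne k}H_{mk}.\tag{D.1}$$

Suppose $\min x_m\ge a>0$. Until a value of $a$ is fixed, constants may also depend on it. The quantities $f$, $\|x-x^*\|^2$ and $\|g\|^2$ are then comparable. Since $x\cdot g=0$, they are also comparable to $\sum_{m<k}(g_m-g_k)^2$.

In both applications, $b\le1/2$ and $\pi_m\ge\theta_0/M$. An update multiplies each $p_{nm}$ by at least $1/2$, and a replacement multiplies it by at least $\theta_0/M$. So the next state has $\min x_m\ge a\theta_0/(2M)$. On this larger set, $f$ has bounded Hessian, and its gradient along the simplex is $O(\sqrt f)$. Hence $\sqrt{f+f_0}$ is Lipschitz there, uniformly in $f_0\ge0$. Also $\|\Delta x\|\le C(b+K)/N$.

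Let $G_{nm}$ be the mean reward of user $n$ on channel $m$. Its number $\nu$ of rivals has mean $\mu=Nx_m-p_{nm}$, and
$$\frac1{1+\mu}\le\mathbf E_*\frac1{1+\nu}=\int_0^1\prod_{i\ne n}(1-tp_{im})\,dt\le\frac1\mu.$$
Therefore
$$G_{nm}=\frac\Theta N(1+g_m+\epsilon_{nm}),\qquad|\epsilon_{nm}|\le C/N.\tag{D.2}$$
The update changes $p_{nm}$ in expectation by $b\,p_{nm}(G_{nm}-p_n\cdot G_n)$.

**Lemma 2.** *If $\min x_m\ge a$ and $N$ is large, then*
$$\mathbf E_*\Delta f\le-c\frac bNH_-f+C\rho\|\pi-x^*\|\sqrt f+C\Big(\frac b{N^3}+\frac{b^2}{N^2}\Big)H_++C\frac\rho N.$$

*Proof:* Taylor's formula gives $\Delta f\le-g\cdot\Delta x+C\|\Delta x\|^2$. By (D.2),
$$g\cdot\mathbf E_*\Delta x=(1-\rho)\frac{b\Theta}{N^2}\sum_n\mathrm{Cov}_{p_n}(g,g+\epsilon_n)+\rho\,g\cdot(\pi-x).$$
Each covariance is at least $\frac12(\mathrm{Var}_{p_n}g-\mathrm{Var}_{p_n}\epsilon_n)$. Since $\mathrm{Var}_pg=\sum_{m<k}p_mp_k(g_m-g_k)^2$, their average is at least $cH_-f-CH_+/N^2$. Also $g\cdot(x^*-x)\ge0$, so $g\cdot(\pi-x)\ge-C\|\pi-x^*\|\sqrt f$.

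There are at most $M$ winners, and $G_{nm}\le C/N$. The update part of $\Delta x$ thus has second moment at most
$$\frac{Mb^2}{N^2}\sum_n\frac CN(1-\|p_n\|^2)\le\frac{Cb^2H_+}{N^2}.$$
The replacement part has second moment at most $C\mathbf EK^2/N^2\le C\rho/N$. ∎

**Lemma 3.** *Let $Z(j)$ be adapted with $Z(1)\le0$, and let $\tau$ be a stopping time. Suppose that for $j<\tau$ we have $|\Delta Z|\le C_0(b+K)/N$, and $\mathbf E_*\Delta Z\le-c_0\rho$ whenever $Z\ge0$. Then for $z>0$, with constants depending on $c_0,C_0$,*
$$\Pr\Big(\max_{j\le\min(\tau,L)}Z(j)\ge z\Big)\le CL\exp\Big(-\frac{czN}{1+Wb^2}\Big).$$

*Proof:* Put $\lambda=cN/(1+Wb^2)$ with $c$ small. Then $|\lambda\Delta Z|\le1+K$, and $\mathbf E[(b+K)^2e^{1+K}]\le C(b^2+1/W)$. When $Z\ge0$, the inequality $e^t\le1+t+t^2e^{|t|}$ gives
$$\mathbf E_*e^{\lambda\Delta Z}\le1-c_0\lambda\rho+C\lambda^2\frac{b^2+1/W}{N^2}\le1.$$
When $Z<0$, this expectation is at most $C$. So the expectation of $e^{\lambda Z}$, stopped at $\tau$ or on reaching $z$, grows by at most $C$ per slot. Apply Markov's inequality. ∎

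Below, $\sum'$ denotes the sum over slots $j\le L$ with $j<\tau$. We also use the following telescoping bound. If $X\ge0$ and $\mathbf E_*\Delta X\le-\gamma X+\chi$ before $\tau$, for a constant $\gamma>0$, then
$$\gamma\,\mathbf E\sum\nolimits'X\le X(1)+\mathbf E\sum\nolimits'\chi.\tag{D.3}$$

## APPENDIX E: PROOF OF THEOREM 3

Here $\rho=b^3/N$ and $b^2N\ge N^{1/3}$. Let $\tau$ be the first slot at which $\sqrt f>2c_1b$ or $H_-<c_2b$, for small constants $c_1,c_2$. Before $\tau$, Pinsker's inequality gives $\min x_m\ge a:=\theta_0/(2M)$. By (D.2), we can choose $c_1$ so that $|NG_{nm}/\Theta-1|\le b/20$ before $\tau$.

For $m\ne k$, direct expansion shows that the update changes $p_{nm}p_{nk}$ in expectation by
$$p_{nm}p_{nk}\big[b(G_{nm}+G_{nk}-2p_n\cdot G_n)+b^2(p_n\cdot G_n-G_{nm}-G_{nk})\big].$$
The bracket lies between $-1.35\,\Theta b^2/N$ and $-0.65\,\Theta b^2/N$. Including replacements, we obtain
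$$\rho(x_m^*x_k^*-H_{mk})-\frac{2\Theta b^2}NH_{mk}\le\mathbf E_*\Delta H_{mk}\le\rho-\frac{\Theta b^2}{2N}H_{mk}.\tag{E.1}$$
For small $c_2$, the left side is at least $c\rho$ whenever $H_{mk}\le2c_2b$. Since $\pi=x^*$, Lemma 2 gives
$$\mathbf E_*\Delta f\le-c\frac{b^2}Nf+C\frac{b^2}{N^2}(H_++b).\tag{E.2}$$
If $\sqrt f\ge c_1b$, the negative term dominates because $b^2N$ is large. Concavity then gives $\mathbf E_*\Delta\sqrt f\le\mathbf E_*\Delta f/(2\sqrt f)\le-c\rho$.

Initially $f=0$ and $H_{mk}=x_m^*x_k^*\ge2c_2b$. Apply Lemma 3 to $\sqrt f-c_1b$ with $z=c_1b$, and to each $2c_2b-H_{mk}$ with $z=c_2b$. Since $Wb^2=1/b$, (2) gives
$$\Pr(\tau\le L)\le CLe^{-cb^2N}\le N^{-3}.$$

By (D.3), (E.1) and $L\rho\ge1$, we have $\mathbf E\sum'H_{mk}\le CbL$. Then (E.2) gives $\mathbf E\sum'f\le CbL/N$. Finally, (D.1) and $D\le2N^2$ yield
$$\bar D\le CNb+2N^2\Pr(\tau\le L)\le CN/W^{1/3}.\qquad∎$$

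## APPENDIX F: PROOF OF THEOREM 4

Here $\rho=b^2/(\omega^2N)$. Until $\omega$ is chosen, the constants $c,C$ do not depend on it. Define
$$\psi(p)=\log\frac2{p+\omega}\ge0,\qquad\Lambda=\frac1N\sum_{n,m}x_m^*\psi(p_{nm}),\qquad\Lambda_0=\log(2M)+M+1.$$
Let $\tau$ be the first slot at which $\Lambda>\Lambda_0+4$. Define $a$ by $2a=\exp(-2M(\Lambda_0+4)/\theta_0)$, and require $\omega\le2a$.

Before $\tau$, at least half of the users satisfy $\sum_mx_m^*\psi(p_{nm})\le2(\Lambda_0+4)$. Each of them has $p_{nm}\ge4a-\omega\ge2a$ for all $m$. Hence $\min x_m\ge a$ and $H_-\ge2a^2$.

**The load error.** Put $f_0=(N\rho/b)^2=1/(\omega^2W)$ and $F=\sqrt{f+f_0}$. We take $W_0\ge\omega^{-2}$, so $F\le C$ before $\tau$.

In Lemma 2 we have $\rho\sqrt f=(b/N)\sqrt{f_0f}$. The last two terms are at most $C\rho/N\le C(b/N)f_0$, because $bW\le N$. Young's inequality, followed by concavity of the square root, gives
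$$\mathbf E_*\Delta f\le-\frac bN(cf-Cf_0),\qquad\mathbf E_*\Delta F\le-c\frac bNF+C\rho.\tag{F.1}$$

**The drift of $\Lambda$.** Replacements contribute at most $\rho(\log(2M)-\Lambda)$. Since $\psi''\le\omega^{-2}$, the second-order effect of the update is at most $Mb^2/(2N\omega^2)\le M\rho$. By (D.2), its first-order effect is
$$-(1-\rho)\frac{b\Theta}{N^2}\sum_{n,m}x_m^*\Big(1-\frac\omega{p_{nm}+\omega}\Big)\big(g_m-p_n\cdot g+O(1/N)\big).$$
The $O(1/N)$ part is at most $Cb/N^2\le\rho$. The main part is nonpositive, because
$$\frac1N\sum_{n,m}x_m^*(g_m-p_n\cdot g)=(x^*-x)\cdot g\ge0.$$
For the remaining part, separate the cases $p+\omega\ge\sqrt\omega$ and $p+\omega<\sqrt\omega$ to get
$$\frac\omega{p+\omega}\le\sqrt\omega+\frac{2\psi(p)}{\log(1/\omega)}.$$
Let $\epsilon_\omega=\sqrt\omega+2(\Lambda_0+4)/\log(1/\omega)$, which tends to zero with $\omega$. Since $\|g\|\le CF$, before $\tau$ we have
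$$\mathbf E_*\Delta\Lambda\le C\epsilon_\omega\frac bNF+\rho(\Lambda_0-\Lambda).\tag{F.2}$$

**Combining the two drifts.** Choose $\alpha>0$ so that $\alpha F\le1$ before $\tau$ and $\alpha C\le1$ for the last constant in (F.1). Then fix $\omega$ so small that $C\epsilon_\omega\le\alpha c$, with $C$ from (F.2) and $c$ from the second bound in (F.1).

The process $Z=\Lambda+\alpha F-\Lambda_0-3$ starts below zero. Before $\tau$,
$$\mathbf E_*\Delta Z\le\rho(\Lambda_0+1-\Lambda).$$
If $Z\ge0$, then $\Lambda\ge\Lambda_0+2$, so this drift is at most $-\rho$. The increments of $Z$ are at most $C(b+K)/N$ in absolute value, and $Z(\tau)>1$. Lemma 3 gives $\Pr(\tau\le L)\le CLe^{-cN}\le N^{-3}$.

By (D.3), (F.1) and (2),
$$\mathbf E\sum\nolimits'f\le C(N/b+Lf_0)\le CL/W.$$
Now (D.1) and $W\le N$ give
$$\bar D\le CN^2/W+N+2N^2\Pr(\tau\le L)\le CN^2/W.\qquad∎$$
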